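# When can structured log-linear models be self-normalized?

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-normalized model is trained so that its raw scores can be read as log-probabilities. This would be most valuable in structured prediction, where the normalizer is a sum over exponentially many outputs. This paper determines the worst-case cost of self-normalizing a conditional random field, for every graph of bounded degree and up to polylogarithmic factors. Suppose each feature may read the whole output and $r$ input symbols. Then the cost, in lost likelihood plus normalization error, is the number of nodes that must be deleted to break the graph into pieces of about $r$ nodes. It is $\Theta(n/r)$ on chains and trees, $\Theta(n/\sqrt r)$ on grids, and nearly linear on expanders until $r$ is nearly $n$. The same bounds measure the label bias of locally normalized models. Under a standard cryptographic assumption, a parallel result holds for neural networks of any architecture, with the treewidth of the pieces in place of their size.

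## 1 Introduction

This paper asks how much accuracy a structured log-linear model must give up in order to do without its normalizer.

Self-normalization became popular as a way to speed up language models, whose normalizers are sums over a vocabulary (Devlin et al., 2014). In a conditional random field, or CRF (Lafferty et al., 2001), the sum ranges over all labelings of a graph and is often intractable. A CRF whose scores were already log-probabilities could be used to rerank or combine hypotheses with no inference at all.

Andreas and Klein (2015) began the theory of self-normalization. They showed that normalization on training inputs carries over to new ones, and set aside the quality of the resulting model. Andreas et al. (2015), who name structured prediction as a likely application, bounded the loss of likelihood from above. They also exhibited a distribution whose exact parameterizations all have variable normalizers, and asked for lower bounds on the loss of likelihood. Goldberger and Melamud (2018) showed that scores close to the true log-probabilities are nearly normalized. None of these results depends on the structure of the output.

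Two other lines of work bear on the question. Locally normalized models suffer from *label bias*: they cannot represent every CRF (Smith and Johnson, 2007; Andor et al., 2016; see Lin et al., 2021, for a computational version). But a self-normalized model need not be locally normalized. Exact inference is hard on graphs of large treewidth (Chandrasekaran et al., 2008; Marx, 2010). But a self-normalized model need not perform inference. It may change the distribution, it must be accurate only on average, and it sees a candidate output before committing to a score.

We address two questions. *When* can a CRF be self-normalized? There is a simple method: guess the labels of enough nodes to break the graph into small pieces, and normalize each piece separately. *Why* can nothing do much better? Our main result is that on every graph of bounded degree, this method is optimal in the worst case up to polylogarithmic factors. We then derive consequences for families of graphs, for label bias, and for neural networks.

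## 2 Preliminaries

Let $G=(V,E)$ have $n$ nodes and degrees at most $\Delta$, where $2\le\Delta\le n$. Each node has an input symbol $x_v$ from a finite alphabet and one of $k$ labels $y_v$. A CRF on $G$ has the form

$$p(y|x)\propto e^{\theta(x,y)},\qquad \theta(x,y)=\sum_{v}\theta_v(x_v,y_v)+\sum_{uv\in E}\theta_{uv}(y_u,y_v). \tag{1}$$

In tagging, $G$ is a chain of words. In image segmentation it is a grid of pixels. We suppose that the data come from such a model, and let its self-normalized replacement use a much richer set of features.

**Definition 1.** A *scorer* is a real function $s(x,y)$. It has *order $r$* if it is a sum of terms, each depending on $y$ and on at most $r$ of the symbols $x_v$. Its normalizer and its distribution are

$$Z_s(x)=\sum_y e^{s(x,y)},\qquad q_s(y|x)=e^{s(x,y)}/Z_s(x).$$

The $r$ symbols need not be adjacent. There is no limit on the number of terms, their weights, or their dependence on $y$. The score in Equation 1 has order one.

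**Definition 2.** Given a CRF and a distribution of inputs $X$, the *cost* of a scorer is

$$\operatorname{cost}(s)=\mathbb E\,\mathrm{KL}\big(p(\cdot|X)\,\|\,q_s(\cdot|X)\big)+\mathbb E|\log Z_s(X)|. \tag{2}$$

The *price* of self-normalization on $G$ is $\operatorname{price}_r(G)=\sup\inf_s\operatorname{cost}(s)$. The supremum is over CRFs with $k$ labels and over input distributions. The infimum is over scorers of order $r$.

The first term of Equation 2 is the loss of likelihood, and the second is the normalization risk of Andreas and Klein. Since the scorer is chosen with full knowledge of the data distribution, a lower bound on the price applies to every training procedure.

**Definition 3.** The *separator number* $\operatorname{sep}_r(G)$ is the smallest number of nodes whose deletion leaves no connected component with more than $r$ nodes.

Logarithms are natural unless marked, and we write $L=\Delta\log_2 n$.

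## 3 When can self-normalization work?

Let $S$ be a set of nodes attaining $\operatorname{sep}_r(G)$. Once the labels on $S$ are fixed, the remaining components $C$ are independent. Consider

$$q(y|x)=k^{-|S|}\prod_C p(y_C\,|\,y_S,x). \tag{3}$$

**Observation.** *The scorer $\log q$ has order $r$, is exactly normalized, and has cost at most $|S|\log k$.*

The factor for $C$ depends on the input only through $x_C$. The divergence $\mathrm{KL}(p\|q)$ equals that of $p(y_S|x)$ from the uniform distribution, which is at most $|S|\log k$.

Cutting a graph in this way is a familiar device (Sutton and McCallum, 2005; Jung and Shah, 2007). It looks wasteful, since it discards all evidence about $S$ and uses no long-range features. Nevertheless it is nearly optimal.

**Theorem 1.** *There is an absolute constant $C$ such that, with $\Lambda=L^C$, for every graph $G$, every $r\ge1$ and every $k\ge2^{60\Delta}$,*

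$$\frac{\operatorname{sep}_{\Lambda r}(G)}{\Lambda}\;\le\;\operatorname{price}_r(G)\;\le\;\operatorname{sep}_r(G)\log k. \tag{4}$$

*The lower bound holds for a CRF with weights of size $O(\log(kn))$ and an input alphabet whose size depends only on $\Delta$.*

On the graphs most used in practice, the factor $\Lambda$ disappears and far fewer labels suffice.

**Theorem 2.** *If $G$ is a tree, $r<n$ and $k\ge4^\Delta$, then*

$$\frac{n}{4\Delta(r+1)}\le\operatorname{price}_r(G)\le\frac{n\log k}{r+1}.$$

*If $G$ is the $\sqrt n\times\sqrt n$ grid, $r\le n/2500$ and $k\ge16$, then*

$$\frac{n}{2400\sqrt r}\le\operatorname{price}_r(G)\le\frac{2n\log k}{\sqrt r}.$$

The next section explains the lower bounds. Complete proofs are in the appendices.

## 4 Why can nothing work better?

It is not enough to make the normalizer hard to predict from the input, because the scorer also sees the output. If the input is a system of equations, for example, a solution proves that the system is solvable. What a solution need not reveal is *how many other solutions there are*. We build the lower bounds on this fact.

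A *linear system of width $c$* on $G$ places an unknown vector in $\mathbb F_2^c$ on each edge, as in Forney (2001). For an assignment $w$ of these vectors, let $w|_v$ be the tuple on the edges at $v$. The system $A$ specifies a subspace $A_v$ for each node. Its *nullity* is the dimension of $\{w: w|_v\in A_v\text{ for all }v\}$.

**Definition 4.** An *$(r,g)$-hiding pair* consists of two distributions over linear systems on $G$, called types 0 and 1, such that:

- for every set $I$ of at most $r$ nodes, $(A_v)_{v\in I}$ has the same law under both types;
- the expected nullity under type 1 exceeds that under type 0 by at least the *gap* $g$.

This combines the two modes of a lossy function (Peikert and Waters, 2008) with bounded indistinguishability (Bogdanov et al., 2016).

**Lemma 3.** *If $G$ has an $(r,g)$-hiding pair of width $c$ with $g\ge1$, and $k\ge2^{c\Delta}$, then $\operatorname{price}_r(G)\ge g/4$.*

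*Proof sketch.* Shift the system by a uniformly random assignment. The input is the shifted system, and the output is one of its solutions. The output together with any $r$ input symbols has the same law under both types, so the mean score of a solution is the same. Type 1 has many more solutions. A score high enough to fit type 0 therefore makes the normalizer too large on type 1.

*Proof sketch for Theorem 2.* A tree can compute the parity of bits stored at its nodes, and this parity can switch one equation on or off. That gives a gap of one for each subtree of more than $r$ nodes.

An $m\times m$ grid can express the system $au=0$, with one entry of the matrix $a$ at each node. A random matrix has expected nullity below one. A random matrix that maps a fixed code of rate $3/4$ into its dual has nullity at least $m/2$. If the code has linear distance, telling the two apart requires $\Omega(m^2)$ entries.

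*Proof sketch for Theorem 1.* A graph with a large separator number contains disjoint large pieces that are hard to cut. In a piece $P$ with edge expansion $\varphi$, we want a gap of about $\varphi|P|$, hidden from about $|P|$ nodes.

The matrix construction is too large for this, since it spends $m^2$ nodes on a gap of order $m$. We replace it by an identity between polynomials, which hides a gap of $t$ from any $t$ stored bits and needs only about $t$ equations. Routing theorems let us lay out these equations in $P$ with $t\approx\varphi|P|$. Each stored bit is then split into shares held by at least $1/\varphi$ nodes. A feature must read about $t/\varphi\approx|P|$ nodes to learn anything about the type.

## 5 Applications

Table 1 collects three cases. For the last, suppose $G$ has edge expansion $\varphi=\Omega(1)$. If deleting $S$ leaves components of at most $n/2$ nodes, then $\Delta|S|\ge\varphi(n-|S|)$, so $|S|=\Omega(n)$.

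| Graph | Price | Range of $r$ |
|---|---|---|
| chain or tree | $\Theta(n/r)$ | $r<n$ |
| square grid | $\Theta(n/\sqrt r)$ | $r\le n/2500$ |
| expander | between $n/\operatorname{polylog}n$ and $O(n)$ | $r\le n/\operatorname{polylog}n$ |

Table 1: The price of self-normalization, for fixed degree and a fixed, sufficiently large label set.

**Families of graphs.** Theorem 1 says exactly which families can be self-normalized to a cost of $\varepsilon$ per node with features of order $\operatorname{poly}(1/\varepsilon)$. They are the families with separators of size $n^{1-\Omega(1)}$, such as the planar graphs (Lipton and Tarjan, 1979).

**Corollary 4.** *Fix $\Delta$, $k\ge2^{60\Delta}$, $0<\delta\le1$, and a family of graphs of degree at most $\Delta$ that is closed under induced subgraphs. If $\operatorname{sep}_{n/2}=O(n^{1-\delta})$ throughout the family, then $\operatorname{price}_r=O(n/r^\delta)$ for all $r$. Conversely, that bound on the price implies $\operatorname{sep}_{n/2}\le n^{1-\delta}\operatorname{polylog}n$.*

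**Label bias.** Consider a model that generates labels one at a time, each from a distribution depending on the earlier labels and on at most $r$ input symbols. The next node and the symbols read may depend on the earlier labels. Its log-probability is an exactly normalized scorer of order $r$, so our lower bounds apply to its loss of likelihood. By the chain rule, Equation 3 is a model of this kind, so the upper bounds apply too. Theorems 1 and 2 therefore measure worst-case label bias. They also show that giving up local normalization, while still requiring scores to sum to about one, does not remove it.

**Unchanged predictions.** One may instead insist that $q_s=p$, as in the variance bound of Andreas et al. (2015). In that setting there is a characterization with bounded weights, bounded order, and no logarithmic slack.

**Theorem 5.** *For a family of graphs of bounded degree, the following are equivalent.*

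1. *For all $k$, $B$ and $\varepsilon>0$ there is an $r$ with the following property. Every CRF on a graph in the family, with $k$ labels and weights in $[-B,B]$, has for every input distribution a scorer of order $r$ with $q_s=p$ almost surely and $\mathbb E|\log Z_s|\le\varepsilon n$.*
2. *The family is hyperfinite: $\sup_G\operatorname{sep}_r(G)/n\to0$ as $r\to\infty$.*

*Proof sketch.* Deleting few edges changes the log-normalizer little. Conversely, a graph that is hard to break up has a large subgraph in which small sets expand. That subgraph supports solvable and badly unsolvable linear systems which look alike to every feature.

**Independent inputs.** These are worst-case results, and dependence among the input symbols matters. Suppose the symbols are independent and the weights lie in $[-B,B]$. Then the log-normalizer of the CRF has total influence at most $nB^2$. Subtracting from $\theta$ its Efron–Stein expansion up to degree $r$ (O'Donnell, 2014, Ch. 8) gives cost at most $B\sqrt{n/(r+1)}$ on any graph.

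## 6 Relation to neural networks

A network that sums scores over receptive fields of size $r$ is a scorer of order $r$, whatever its width or depth. A network that reads the whole input can do more. In particular it can run dynamic programming, so the pieces in Equation 3 need only have small treewidth.

Let $\operatorname{del}_t(G)$ be the smallest number of nodes whose deletion leaves treewidth at most $t$. Equation 3 then gives cost at most $\operatorname{del}_t(G)\log k$ with $k^{t+1}\operatorname{poly}(n)$ arithmetic operations. For a converse we assume subexponentially secure pseudorandom generators.

**Assumption.** *There are $0<\delta\le1$ and a polynomial-time map $\Gamma:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ such that, for all large $\lambda$, no circuit of size $2^{\lambda^\delta}$ distinguishes its output on a uniform seed from a uniform string with advantage above $2^{-\lambda^\delta}$.*

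**Theorem 6.** *Under this assumption there is a constant $C$ such that the following holds for every $G$ and every $M\ge n$, with $t=(\Delta\log_2M)^C$. For some CRF on $G$ with $2^{60\Delta}$ labels and some input distribution, every scorer computed in fixed-point binary by a Boolean circuit of size $M$ has*

$$\operatorname{cost}(s)\ge\operatorname{del}_t(G)/t^2.$$

*Proof sketch.* Pack into $G$ many small models, each of which outputs a seed for its input when one exists. An efficient scorer cannot tell an input with no seed from an input whose seed the output has withheld. It must give similar scores to exponentially many ways of withholding seeds.

For networks of quasi-polynomial size, the price is thus the distance to polylogarithmic treewidth, up to polylogarithmic factors and regardless of architecture.

## 7 Conclusion

The worst-case price of self-normalizing a CRF is governed by how easily its graph can be cut apart. For features of limited order the pieces must be small, and for efficient networks they must have small treewidth. The bounds are tight up to constants on trees and grids. For general graphs our polylogarithmic factors and label sets are large, and we do not know how far they can be reduced. In particular, we leave open whether Theorem 5 remains true when the scorer may change the predictions.

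## A From hidden entropy to cost

Let $P_0,P_1$ be joint laws of $(X,Y)$, with expectations $\mathbb E_b$ and conditional entropies $H_b=H_{P_b}(Y|X)$. Suppose that under $P_0$ the output is uniform on a set $F(X)$, and that the CRF $p(\cdot|X)$ is constant on $F(X)$ with total mass $\pi\ge0.99$ there. Let the input distribution be the even mixture of the two laws of $X$. For a scorer $s$, put

$$Q=\mathbb E_0\,\mathrm{KL}\big(P_0(\cdot|X)\,\|\,q_s(\cdot|X)\big)+\mathbb E_0|\log Z_s|+\mathbb E_1|\log Z_s|.$$

Let $\bar s$ be $s$ clipped to $[-\kappa,0]$, where $\kappa=n\log k+5$.

**Lemma 7.** *In this situation,*

$$2\operatorname{cost}(s)\ge0.99\,Q-0.06, \tag{5}$$

$$Q\ge H_1-H_0+\mathbb E_1s-\mathbb E_0s, \tag{6}$$

$$Q\ge H_1-H_0+\mathbb E_1\bar s-\mathbb E_0\bar s-0.01. \tag{7}$$

*Proof.* For an input of type 0, split the divergence into the sums over $F(x)$ and its complement. Applying the log-sum inequality to the second gives

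$$\mathrm{KL}(p\|q_s)\ge\pi\,\mathrm{KL}(P_0\|q_s)+\pi\log\pi+(1-\pi)\log(1-\pi).$$

The last two terms total at least $-0.06$. The divergence on inputs of type 1 is nonnegative, so Equation 5 follows.

Since $s\ge\log q_s-|\log Z_s|$, the first two terms of $Q$ total at least $-H_0-\mathbb E_0s$. Gibbs' inequality gives $\mathbb E_1\log Z_s\ge H_1+\mathbb E_1s$. Adding these proves Equation 6.

For Equation 7, repeat the argument using $\bar s\ge\min(s,0)\ge\log q_s-|\log Z_s|$ and $\log Z_{\bar s}\le\log(Z_s+e^{-5})\le|\log Z_s|+0.01$. $\square$

*Proof of Lemma 3.* A label at $v$ lists one vector in $\mathbb F_2^c$ for each incident edge. An input symbol $x_v$ is a coset of a subspace of such tuples. Put $\beta=\log\big(100k(2n+|E|)\big)$. The CRF charges $\beta$ at each node with $y_v\notin x_v$, and at each edge whose endpoints list different vectors for it. Any surplus label acts as the zero tuple and pays a further $\beta$. Let $F(x)$ be the set of labelings that pay nothing.

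To define $P_b$, draw a system $A$ of type $b$ and an independent uniform assignment $W$. Set

$$X_v=W|_v+A_v,\qquad Y_v=W|_v.$$

The input determines $A$. Given $X$, the output is uniform on $F(X)$, which has $2^{\operatorname{nullity}(A)}$ elements. Hence $H_1-H_0\ge g\log2$. For $|I|\le r$, the pair $(X_I,Y)$ is a function of $(A_I,W)$, so it has the same law under both types. Hence $\mathbb E_0s=\mathbb E_1s$ for every scorer of order $r$.

It remains to check that $\pi\ge0.99$. For a labeling without surplus labels, record the class of $y_v-W|_v$ modulo $A_v$ at each node, and the difference of the two listed vectors at each edge. This map is affine, so each nonempty fiber has $|F(x)|$ elements. Each recorded item has at most $k$ values and costs $\beta$ when nonzero. Surplus labels contribute a further factor of at most $1+ke^{-\beta}$ per node. Therefore

$$1/\pi\le(1+ke^{-\beta})^{2n+|E|}\le e^{0.01}.$$

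Equations 5 and 6 now give $2\operatorname{cost}(s)\ge0.99\,g\log2-0.06\ge g/2$. $\square$

Hiding pairs on node-disjoint subgraphs can be combined. Draw them independently with the same type, and require all unused bits to be zero. The gaps add and $r$ is preserved.

## B Trees and grids

**Lemma 8.** *Let $\ell\ge1$ be an integer. A tree of degree at most $\Delta$ with at least $\ell$ marked nodes can be partitioned into subtrees, each with between $\ell$ and $\Delta\ell$ marks.*

*Proof.* Keep cutting edges that leave at least $\ell$ marks on both sides. Suppose a final subtree has more than $\Delta\ell$ marks. Each of its edges then has exactly one side with at least $\ell$ marks; direct the edge toward that side. At a sink every branch has fewer than $\ell$ marks. The total is at most $1+\Delta(\ell-1)$, a contradiction. $\square$

We will use the following *summing construction* on a rooted tree with at least two nodes. Every edge carries a copy of an unknown bit $\xi$, and every node requires its copies to agree. Every edge also carries a running sum $z$. Node $v$ holds a bit $a_v$, its *share*, and requires

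$$z_{\text{parent edge}}=a_v\xi+\sum_{\text{child edges }e}z_e.$$

At the root, the left side is replaced by a specified target. The running sums are determined by $\xi$, and the system says that the target equals $a\xi$, where $a=\sum_va_v$. We draw the shares uniformly subject to their sum, so any proper subset of them is uniform and independent of $a$.

With target $0$, and with $a=1-b$ under type $b$, the nullity is $b$. So *every connected graph with more than $r$ nodes has an $(r,1)$-hiding pair of width two.*

*Proof of Theorem 2 for trees.* Mark all nodes and apply Lemma 8 with $\ell=r+1$. This gives at least $n/(\Delta(r+1))$ subtrees, each with a gap of one, and Lemma 3 gives the lower bound.

For the upper bound, repeatedly delete a deepest node whose subtree has more than $r$ nodes, and set that subtree aside. This shows $\operatorname{sep}_r\le n/(r+1)$. $\square$

*Proof of Theorem 2 for grids.* Deleting every $(\lfloor\sqrt r\rfloor+1)$th row and column shows $\operatorname{sep}_r\le2n/\sqrt r$.

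For the lower bound, take an $m\times m$ block with $m=25\lceil\sqrt r\rceil$ and one bit on each edge. Node $(i,j)$ holds an entry $a_{ij}$ of a binary matrix. It requires its vertical edges to carry a common bit $u_j$. It also requires the bit on its right to equal the bit on its left plus $a_{ij}u_j$, where a missing horizontal edge counts as zero. Solutions correspond to vectors $u$ with $au=0$.

Let $d=\lceil\sqrt r\rceil+1$. The binary entropy of $1/25$ is below $1/4$ bit. By the Gilbert–Varshamov bound, there is a linear code $K\subseteq\mathbb F_2^m$ of dimension at least $3m/4$ and distance at least $d$.

Under type 0, let $a$ be uniform. Under type 1, let it be uniform subject to $u^\top au'=0$ for all $u,u'\in K$. The matrices of type 1 form the dual of the tensor code $K\otimes K$. A nonzero word of that code has at least $d$ nonzero rows, each of weight at least $d$. So any $d^2-1\ge r$ entries of $a$ are uniform under both types.

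Under type 1, $a$ maps $K$ into $K^\perp$, so its nullity is at least $m/2$. Under type 0 the kernel has expected size below 2, so the expected nullity is below 1. The gap is at least $m/3$.

Since $m\le50\sqrt r\le\sqrt n$, the grid holds at least $n/(4m^2)$ disjoint blocks. Lemma 3 gives a price of at least $n/(48m)\ge n/(2400\sqrt r)$. $\square$

## C General graphs

A *network* is a graph of degree at most three, with an unknown bit on each edge and a constraint at each node. Any list of constraints on at most three bits each gives a network of proportional size with the same solutions: replace each variable by a path of equality nodes, one per occurrence.

In this appendix every constraint is either a fixed homogeneous linear condition or a *keyed* equation $\xi'=a\xi$. The *key* $a$ is a bit specified with the system.

**Lemma 9.** *For every power of two $t\le n$, there are a network with at most $tL^{O(1)}$ nodes and two distributions of its keys with the following properties. Any $t$ keys have the same joint law under both types. The nullity is $0$ under type 0 and at least $t$ under type 1.*

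*Proof.* We use the equation of Welch and Berlekamp (1986), with coefficients shared as in Shamir (1979). Let $\mathbb F$ be the field with $2^m=4t$ elements. Under type $b$, let

$$a(z)=(1-b)z^{2t}+\rho(z),$$

where $\rho$ is a uniform polynomial of degree below $t$. Any $t$ values of $a$ are uniform and independent under both types. The unknowns are the coefficient bits of polynomials $f$ and $h$, of degrees below $t$ and $2t$. The equations are

$$a(\alpha)f(\alpha)=h(\alpha)\qquad(\alpha\in\mathbb F).$$

Since $af-h$ has degree below $3t$, these say that $af=h$. Under type 1 every $f$ gives exactly one solution, so the nullity over $\mathbb F_2$ is $tm$. Under type 0 a nonzero $f$ makes $\deg(af)\ge2t$, so the nullity is zero.

To make the equations sparse, evaluate $f$ and $h$ by repeated remaindering (Cantor, 1989). Fix a chain of $\mathbb F_2$-subspaces of $\mathbb F$, one of each dimension. A coset of the $j$-dimensional subspace has a vanishing polynomial with at most $j+2$ terms, of degrees $0,1,2,4,\dots,2^j$. Reducing a polynomial of degree below $2^{j+1}$ modulo it takes $O(2^jm)$ additions and multiplications by constants. There are $2^{m-j}$ such cosets, so descending through all levels takes $O(tm^2)$ operations. Each is $O(m^2)$ binary additions.

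The bits of $a(\alpha)f(\alpha)$ are fixed sums of the $m^2$ products of a bit of $a(\alpha)$ with a bit of $f(\alpha)$. These products are the keyed equations. In all there are $O(tm^4)$ equations on at most three bits. Intermediate bits are determined by $f$ and $h$, so the nullity is unchanged. Any $t$ keys depend on at most $t$ values of $a$. $\square$

Call a set $U$ of nodes *$\varphi$-linked* in a graph if every cut $(V_1,V_2)$ has at least $\varphi\min(|V_1\cap U|,|V_2\cap U|)$ edges. The *expansion* of the graph is the largest $\varphi$ for which its whole node set is $\varphi$-linked. We use two known results.

**Routing.** *If a set of terminals in a graph on at most $n$ nodes is $\frac12$-linked, then out of any collection of disjoint terminal pairs, a fraction $\Omega(1/\log^{25}n)$ can be joined by paths that use each edge at most 14 times.* Indeed, all pairs can be routed fractionally with congestion $O(\log n)$ (Leighton and Rao, 1999). Chuzhoy (2012, Theorem 1 and the remark following it) achieves congestion 14 within a factor $O(\log^{23.5}n\log\log n)$ of the fractional optimum.

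**Minors** (Chuzhoy and Nimavat, 2019). *For an absolute constant $c$, a graph with $j$ nodes, degree at most $d$ and expansion at least $\alpha\in(0,1)$ contains as a minor every graph with at most $\frac{j}{c\log j}(\alpha/d)^c$ nodes and edges.*

**Lemma 10.** *There is an absolute constant $C_1$ with the following property. Let $U$ be $\varphi$-linked in a connected subgraph $P$ of $G$, where $0<\varphi\le1$. Let $H$ be a graph of degree at most three with at most $\varphi|U|/L^{C_1}$ nodes. Then $P$ contains trees $T_i$, one for each node $i$ of $H$, such that:*

- *$T_i$ and $T_{i'}$ share a node whenever $ii'$ is an edge of $H$;*
- *every edge of $P$ lies in at most 15 trees;*
- *every tree has at least $\max(2,1/\varphi)$ nodes.*

*Proof.* Choose an integer $D=L^{O(1)}$, at least 3, so that the fraction in the routing result is at least $3/D$. Put $\ell=\lceil1/\varphi\rceil$. We may assume $\varphi|U|\ge L^{C_1}$, since otherwise $H$ is empty. We take $C_1$ large enough for the steps below.

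*Terminals.* Mark $U$. By Lemma 8, partition a spanning tree of $P$ into *blocks* with between $2D\Delta\ell$ and $2D\Delta^2\ell$ marks. The number of blocks is $N\ge\varphi|U|/(4D\Delta^2)$. Partition each block into *cells* with between $\ell$ and $\Delta\ell$ marks. Choose $2D$ cells in each block, and one terminal in each chosen cell.

Consider a cut with $e$ edges. It splits at most $e$ chosen cells. If $n_1$ and $n_2$ chosen cells lie wholly on its two sides, then $e\ge\varphi\ell\min(n_1,n_2)\ge\min(n_1,n_2)$. So one side has at most $2e$ terminals, and the terminals are $\frac12$-linked.

*Demands.* Take $D$ independent uniform permutations of the blocks, and join each block to its images. The probability that some $j$ blocks span at least $2j$ of these edges, counting loops, is at most

$$\binom Nj\binom{Dj}{2j}\Big(\frac jN\Big)^{2j}\le\Big(\frac{\mathrm e^3D^2j}{4N}\Big)^j.$$

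This is below $3^{-j}$ when $j\le N/(16D^2)$. Fix permutations for which it happens for no such $j$. Each block has $2D$ edge ends, which we assign to its terminals. This gives $DN$ disjoint pairs, of which at least $3N$ can be routed. Let $J$ be the multigraph on the blocks formed by the routed pairs.

*An expander.* We use the principle that locally sparse graphs with many edges contain large expanders (Krivelevich, 2018). Starting with all of $J$, split a part whenever it has a cut with fewer than $1/\log_2n$ edges per node of the smaller side. A node is on the smaller side at most $\log_2n$ times, so fewer than $N$ edges are cut.

Some final part therefore spans more than twice as many edges as it has nodes. By the choice of permutations, it has more than $N/(16D^2)$ nodes. Its underlying simple graph has degree at most $2D$ and expansion at least $1/(2D\log_2n)$. For large $C_1$, it contains $H$ as a minor.

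*The trees.* For each node $i$ of $H$, take the blocks in its branch set, together with routed paths that connect them. For each edge $ii'$, take a routed path between the two branch sets and add it to one of the two subgraphs. Let $T_i$ be a spanning tree of the result. Each block and each path is used at most once, and every $T_i$ contains all nodes of some block. The three properties follow. $\square$

Such trees let us *lay out* a network in $P$ with 60 bits per edge. Each tree $T_i$ uses four bits on each of its edges. Three hold copies of the unknowns at $i$, and every node of the tree requires its copies to agree. For each edge $ii'$, a common node of the two trees equates the corresponding copies. An unkeyed constraint is checked at one node of its tree. A keyed equation $\xi'=a\xi$ uses the fourth bit for the summing construction, with target $\xi'$ and fresh shares. Unused bits must be zero. The solutions of the layout correspond one-to-one to those of the network.

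**Lemma 11.** *If $R\ge1$ and $\operatorname{sep}_R(G)>0$, there are $0<\varphi\le1$ and disjoint connected subgraphs $P_1,P_2,\dots$, each with more than $R$ nodes and expansion at least $\varphi$, such that $\varphi\sum_i|P_i|\ge\operatorname{sep}_R(G)/L^{O(1)}$.*

*Proof.* Starting from $V$, split every part with more than $R$ nodes along a cut attaining its expansion. Deleting one endpoint of each cut edge leaves components of size at most $R$. So at least $\operatorname{sep}_R(G)$ edges are cut.

Let $\psi_v$ be the largest expansion of a split part containing $v$. Charge each cut equally to the nodes of its smaller side. Node $v$ is charged at most $\log_2n$ times, and at most $\psi_v$ each time. Hence $\sum_v\psi_v\ge\operatorname{sep}_R(G)/\log_2n$.

Sort the values as $\psi_{(1)}\ge\psi_{(2)}\ge\cdots$. Some $j$ has $j\psi_{(j)}\ge\sum_v\psi_v/(1+\log n)$. Any two split parts are nested or disjoint. So the maximal ones with expansion at least $\psi_{(j)}$ are disjoint and cover at least $j$ nodes. They are connected because $\psi_{(j)}>0$. Take $\varphi=\min(1,\psi_{(j)})\ge\psi_{(j)}/\Delta$. $\square$

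*Proof of Theorem 1.* The upper bound is the Observation. For the lower bound, choose $\Lambda_0=L^{O(1)}$ so that the network of Lemma 9 has at most $t\Lambda_0/L^{C_1}$ nodes. Put $R=30\Delta\Lambda_0r$. If $\operatorname{sep}_R(G)=0$ there is nothing to prove. Otherwise apply Lemma 11. We claim that each piece $P$ has an $(r,g)$-hiding pair of width 60 with

$$g\ge\max\big(1,\ \varphi|P|/(2\Lambda_0)\big).$$

If $\varphi|P|<\Lambda_0$, use the pair with gap one from Appendix B. Otherwise let $t$ be the largest power of two not exceeding $\varphi|P|/\Lambda_0$. Lay out the network of Lemma 9 by Lemma 10, with $U$ the node set of $P$. The gap is at least $t\ge\varphi|P|/(2\Lambda_0)$.

To check that the type is hidden, let $I$ be a set of at most $r$ nodes. A node lies in at most $15\Delta$ trees, and a tree has at least $1/\varphi$ nodes. So the number of trees lying wholly in $I$ is at most

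$$15\Delta\varphi r=\varphi R/(2\Lambda_0)\le t.$$

The keys of these trees have the same joint law under both types. The shares that $I$ holds in every other tree are uniform and independent of all keys. The subspace at a node depends only on the shares it holds, which proves the claim.

Combining the pieces and applying Lemma 3 gives $\operatorname{price}_r(G)\ge\operatorname{sep}_R(G)/L^{O(1)}$. The separator number is nonincreasing in $R$, so Equation 4 follows for large $C$. The bounds on the weights and the alphabet come from the proof of Lemma 3. $\square$

*Proof of Corollary 4.* Repeatedly halve every component of size $j>r$, deleting $O(j^{1-\delta})$ nodes and charging $O(j^{-\delta})$ to each node of the component. The charges to one node are dominated by a geometric series with sum $O(r^{-\delta})$. So $\operatorname{sep}_r=O(n/r^\delta)$.

Conversely, for large $n$ take $r=\lfloor n/(2\Lambda)\rfloor$ in Theorem 1. Then $\operatorname{sep}_{n/2}\le\Lambda\operatorname{price}_r=O(\Lambda^{1+\delta}n^{1-\delta})$. $\square$

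## D Unchanged predictions

*Proof of Theorem 5.* Suppose the family is hyperfinite. Remove all edges at a set attaining $\operatorname{sep}_r(G)$, and let $f(x)$ be the log-normalizer of the remaining CRF. It has order $r$ and lies within $B\Delta\operatorname{sep}_r(G)$ of $\log Z_\theta(x)$. For large $r$, the scorer $\theta-f$ has the required property.

For the converse we adapt the linear systems of Bogdanov et al. (2002) to a prescribed graph. There is an $\eta>0$ such that, for every $R$, some $G$ in the family has $\operatorname{sep}_R(G)\ge2\eta n$. All constants below depend only on $\eta$ and $\Delta$.

*An expanding subgraph.* While some set $S$ of at most $R$ nodes has fewer than $\eta|S|$ outside neighbors in the current graph, remove it and those neighbors. At most $\eta n$ neighbors are removed. Deleting them and the final graph $H$ from $G$ leaves components of size at most $R$. So $H$ has $N\ge\eta n$ nodes.

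Choose $\ell$ with $(1+\eta)^\ell\ge3$, and take balls of radius $\ell$ in $H$. The balls around any set $S$ with $|S|\le R/3$ cover at least $3|S|$ nodes. Put $d=\Delta^{2\ell+1}$, and choose $j\ge5$ with $2^j\ge5\mathrm ed$.

*Locally uniform inputs.* Give each node of $H$ a seed in $\mathbb F_2^j$. For each $v$, choose a uniformly random linear map $A_v$ from the seeds in its ball to $\mathbb F_2^{2j}$. Call a nonempty set $S$ *dependent* if some linear combination of the values $(A_v\sigma)_{v\in S}$, involving every $v\in S$, vanishes for all seed assignments $\sigma$. When $|S|\le R/3$, this has probability at most $2^{2j|S|}2^{-3j|S|}$.

Join two nodes when their balls meet. The resulting graph has degree at most $d$, and each connected component of a dependent set is dependent. At most $(\mathrm ed)^i$ connected sets of size $i$ contain a given node. So a node belongs to a dependent set of size at most $R/3$ with probability at most $\sum_{i\ge1}5^{-i}=1/4$.

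Fix maps for which the set $V'$ of nodes in no such set has size at least $3N/4$. For uniform $\sigma$, any $R/3$ or fewer symbols of $A\sigma=(A_v\sigma)_{v\in V'}$ are uniform. The same holds for every shift $A\sigma+x^*$. Choose $x^*$ to differ from every $A\sigma$ in at least $N/8$ symbols. This is possible because $2^{jN}\,2^N\,2^{2jN/8}<2^{3jN/2}$.

*The model.* With $k=2^{jd}$, let the label at $v\in H$ list values for the seeds in its ball, ignoring spare bits. Charge $\beta$ at each edge of $H$ whose endpoints disagree on a seed, and at each $v\in V'$ where $A_v$ applied to the list differs from $x_v$. All other weights are zero. On inputs $A\sigma$ we have $\log Z_\theta\ge0$.

Now take a shifted input and any labeling. Let $\sigma'$ collect the value that each node lists for its own seed. If no edge inside the ball of $v$ is charged, then $v$'s list agrees with $\sigma'$, as one sees along shortest paths. So each of the at least $N/8$ nodes with $x_v\ne A_v\sigma'$ has a charge in its ball. One charge lies in at most $d$ balls, so there are at least $\eta n/(8d)$ charges. With $\beta=8d(1+\log k)/\eta$, this gives $\log Z_\theta\le-n$.

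Take the even mixture of the two input distributions. Suppose $s$ has order $r\le R/3$ and $q_s=p$ on these inputs. Fix a labeling $y_0$ and put $f(x)=\theta(x,y_0)-s(x,y_0)$. Then $\log Z_s=\log Z_\theta-f$ on these inputs. The function $f$ has order $r$, so it has the same mean under both distributions. Hence $\mathbb E|\log Z_s|\ge n/2$. Since $R$ is arbitrary while $k$ and $\beta$ are fixed, property 1 fails. $\square$

## E Efficient scorers

We use two facts about a graph of treewidth $w$. It has a set of at most $w+1$ nodes whose deletion leaves components of at most half its size (Robertson and Seymour, 1986). It also has a set of at least $w/4$ nodes in which any two disjoint subsets of equal size are joined by that many disjoint paths (Reed, 1997). Such a set is 1-linked.

*Proof of Theorem 6.* Take $\lambda=\lceil(C'\log_2M)^{1/\delta}\rceil$ for a large constant $C'$. A *unit* has an input $z\in\{0,1\}^{2\lambda}$ and unknowns $e\in\{0,1\}$ and $\sigma\in\{0,1\}^\lambda$. It requires

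$$(e=1\text{ and }\Gamma(\sigma)=z)\quad\text{or}\quad(e=0\text{ and }\sigma=0).$$

Writing one constraint per gate of a circuit for this condition gives a network of size $\lambda^{O(1)}$. Its bits are determined by $(z,e,\sigma)$. Choose $C$ so that $t$ is at least $4L^{C_1}$ times this size, and $t\ge16\log_2n$. We may assume $\operatorname{del}_t(G)>0$.

*Packing units.* In rounds, halve every component of treewidth $w>t$ by deleting at most $w+1$ nodes. There are at most $\log_2n$ rounds. In some round the components treated, which are disjoint, satisfy $\sum_i(w_i+1)\ge\operatorname{del}_t(G)/\log_2n$. By Lemma 10, component $i$ has room for $\lfloor w_i/t\rfloor\ge(w_i+1)/(4t)$ units. The layout of unkeyed constraints does not use linearity, so we can lay out $m\ge4\operatorname{del}_t(G)/t^2$ units in $G$.

*The model.* As before, a label lists the bits on the incident edges. Each bit of $z$ is part of the input symbol at the node that checks it. The CRF gains $\beta$ for each unit with $e=1$, as read at one designated node. It loses $(m+1)\beta$ at each node or edge with a violated constraint, and a surplus label counts as a violation.

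The set $F(x)$ of highest-scoring labelings consists of those that satisfy all constraints and reveal a seed for every $z$ in the range of $\Gamma$. For large $\beta$ this set has probability at least $0.99$.

*Two laws.* Under both $P_0$ and $P_1$ the units are independent and $e$ is a fair bit. If $e=1$, then $\sigma$ is uniform and $z=\Gamma(\sigma)$. If $e=0$, then $\sigma=0$. In that case $z$ is uniform outside the range of $\Gamma$ under $P_0$, and is the image of a fresh uniform seed under $P_1$.

Under $P_0$ the output is uniform on $F(X)$, and $z$ determines $e$. Under $P_1$, $e$ is independent of $z$. The conditional entropy of the revealed seeds is the same in both cases. So $H_1-H_0=m\log2$.

*Indistinguishability.* For any threshold $\tau$, the test $s(x,y)<-\tau$ has a circuit of size $O(M)$. Pass from $P_0$ to $P_1$ one unit at a time. At each step, fix the other units and condition on $e=0$. The pair $(x,y)$ is then computable from $z$ by a circuit of size $\operatorname{poly}(n,\lambda)$. A uniform string outside the range of $\Gamma$ is within $2^{-\lambda}$ of uniform in total variation.

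For large $C'$, the assumption therefore bounds the advantage of the test by $m(2^{-\lambda^\delta}+2^{-\lambda})$. Integrating over $0\le\tau\le\kappa$ gives $|\mathbb E_0\bar s-\mathbb E_1\bar s|\le0.01$, since $m$ and $\kappa$ are polynomial in $n\le M$.

By Equations 5 and 7, $2\operatorname{cost}(s)\ge0.99(m\log2-0.02)-0.06\ge m/2$. Hence $\operatorname{cost}(s)\ge\operatorname{del}_t(G)/t^2$. $\square$

## References

Daniel Andor, Chris Alberti, David Weiss, Aliaksei Severyn, Alessandro Presta, Kuzman Ganchev, Slav Petrov, and Michael Collins. 2016. Globally normalized transition-based neural networks. In *ACL*.

Jacob Andreas and Dan Klein. 2015. When and why are log-linear models self-normalizing? In *NAACL*.

Jacob Andreas, Maxim Rabinovich, Dan Klein, and Michael I. Jordan. 2015. On the accuracy of self-normalized log-linear models. In *NIPS*. arXiv:1506.04147.

Andrej Bogdanov, Yuval Ishai, Emanuele Viola, and Christopher Williamson. 2016. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*.

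Andrej Bogdanov, Kenji Obata, and Luca Trevisan. 2002. A lower bound for testing 3-colorability in bounded-degree graphs. In *FOCS*.

David G. Cantor. 1989. On arithmetical algorithms over finite fields. *Journal of Combinatorial Theory A*, 50.

Venkat Chandrasekaran, Nathan Srebro, and Prahladh Harsha. 2008. Complexity of inference in graphical models. In *UAI*.

Julia Chuzhoy. 2012. Routing in undirected graphs with constant congestion. In *STOC*. arXiv:1107.2554.

Julia Chuzhoy and Rachit Nimavat. 2019. Large minors in expanders. arXiv preprint.

Jacob Devlin, Rabih Zbib, Zhongqiang Huang, Thomas Lamar, Richard Schwartz, and John Makhoul. 2014. Fast and robust neural network joint models for statistical machine translation. In *ACL*.

G. David Forney. 2001. Codes on graphs: normal realizations. *IEEE Transactions on Information Theory*, 47.

Jacob Goldberger and Oren Melamud. 2018. Self-normalization properties of language modeling. In *COLING*.

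Kyomin Jung and Devavrat Shah. 2007. Local algorithms for approximate inference in minor-excluded graphs. In *NIPS*.

Michael Krivelevich. 2018. Finding and using expanders in locally sparse graphs. *SIAM Journal on Discrete Mathematics*, 32.

John Lafferty, Andrew McCallum, and Fernando Pereira. 2001. Conditional random fields: probabilistic models for segmenting and labeling sequence data. In *ICML*.

Tom Leighton and Satish Rao. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46.

Chu-Cheng Lin, Aaron Jaech, Xin Li, Matthew Gormley, and Jason Eisner. 2021. Limitations of autoregressive models and their alternatives. In *NAACL*.

Richard Lipton and Robert Tarjan. 1979. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36.

Dániel Marx. 2010. Can you beat treewidth? *Theory of Computing*, 6.

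Ryan O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Chris Peikert and Brent Waters. 2008. Lossy trapdoor functions and their applications. In *STOC*.

Bruce Reed. 1997. Tree width and tangles: a new connectivity measure and some applications. In *Surveys in Combinatorics*.

Neil Robertson and Paul Seymour. 1986. Graph minors II: algorithmic aspects of tree-width. *Journal of Algorithms*, 7.

Adi Shamir. 1979. How to share a secret. *Communications of the ACM*, 22.

Noah Smith and Mark Johnson. 2007. Weighted and probabilistic context-free grammars are equally expressive. *Computational Linguistics*, 33.

Charles Sutton and Andrew McCallum. 2005. Piecewise training for undirected models. In *UAI*.

Lloyd Welch and Elwyn Berlekamp. 1986. Error correction for algebraic block codes. US Patent 4,633,470.
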